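\documentclass[10pt,conference]{IEEEtran}
\usepackage{amssymb,amsfonts,amsmath,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\def\Xbf{{\bf X}}
\def\Ybf{{\bf Y}}
\def\Ubf{{\bf U}}
\def\Zbf{{\bf Z}}
\def\Nmat{\mathcal{N}}
\def\Amat{\mathcal{A}}
\def\Cbar{\overline{\mathcal{C}}}
\def\Rbar{\overline{\mathcal{R}}}
\def\Gbar{\overline{\Gamma}^{*}}
\def\one{{\bf 1}}
\newcommand{\pf}{\noindent{\em Proof:} }
\newcommand{\done}{\hfill$\Box$\par\smallskip}

\begin{document}
\title{\bf \LARGE The Region of Wyner's Common Informations\\ of $N$ Random Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wyner's common information cannot decrease when a random variable is added. This paper asks what else constrains the common informations of the subsets of $N$ random variables whose alphabets are finite but otherwise unrestricted. We characterize the closure of the region of all such vectors by linear conditions on Shannon entropies: the costs of any consistent family of auxiliary variables are the limiting common information rates of a sequence of sources. It follows that monotonicity describes the closed region exactly when $N\le4$. For $N\ge4$, every monotone set function that vanishes on sets of size at most one is within a factor $N/4$ of the closed region, and this factor is optimal for even $N$. We also find all linear inequalities between the common and mutual informations of three variables, and all inequalities for asymptotically independent variables. Finally, the closed region is not polyhedral for $N\ge128$, and membership in it is undecidable when $N$ is part of the input.
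\end{abstract}

\section{Introduction}
Consider random variables $X_1,\cdots,X_N$ on finite alphabets, and write $\Xbf_A=(X_i)_{i\in A}$ for $A\subseteq\Nmat=\{1,\cdots,N\}$. An information measure assigns a number to each $\Xbf_A$, and a basic question about it is which collections of numbers can occur. Three measures are relevant here.

\noindent{\bf Shannon's entropy $H(\Xbf_A)$}

The functions $A\mapsto H(\Xbf_A)$ form the entropy region $\Gamma^*_N$. Its closure $\Gbar_N$ is a convex cone, which is described by monotonicity and submodularity for $N\le3$ but not for $N\ge4$ \cite{ZY97,ZY98}. Mat\'u\v{s} \cite{MatusInf} proved that $\Gbar_4$ is not polyhedral. Yashfe \cite{Yashfe} proved that no algorithm decides, given $N$ and an integer vector, whether the vector lies in $\Gbar_N$.

\noindent{\bf Watanabe's \cite{Watanabe} total correlation $T(\Xbf_A)$}

This is $T(\Xbf_A)=\sum_{i\in A}H(X_i)-H(\Xbf_A)$. The total correlations of all subsets determine, and are determined by, the mutual informations between disjoint groups of the variables.

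\noindent{\bf Wyner's \cite{Wyner} common information $C(\Xbf_A)$}

Say that $W$ {\em splits} $\Xbf_A$ if the $X_i$, $i\in A$, are conditionally independent given $W$. Liu, Xu and Chen \cite{LXC} extended Wyner's definition from pairs to
\begin{equation}
C(\Xbf_A)=\min\{I(W;\Xbf_A): W\mbox{ splits }\Xbf_A\}.\label{eq:def}
\end{equation}
They identified it as the least common rate both in a Gray--Wyner network of minimal total rate and in distributed simulation. They also observed that, despite its name, it grows with the set:
\begin{equation}
C(\Xbf_A)\le C(\Xbf_B),\qquad A\subseteq B.\label{eq:mono}
\end{equation}

The property (\ref{eq:mono}) has been a recurring point in discussions of what $C$ measures \cite{TSP,XLC,KS}. Lower bounds by Shannon quantities are given in \cite{XLC,LEG}, and \cite{YuTan} surveys the subject. We know of no earlier description of the possible functions $A\mapsto C(\Xbf_A)$, even for $N=3$. One obstacle is that an example requires solving (\ref{eq:def}) for all subsets at once, while a single such problem is already NP-hard \cite{BV}.

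In this paper we show that the minimization in (\ref{eq:def}) can be removed from the question. Choose for each $B$ any variable $W_B$ that splits $\Xbf_B$. If these choices are optimal, then $W_B$ cannot be cheaper than $W_A$ on a subset $A\subseteq B$. Our main theorem says that, up to closure, this is the only requirement. Any choice that meets it gives the true common information rates of a slightly perturbed source. From this we derive counterparts for $C$ of the results on entropy listed above, together with several explicit regions.

The perturbation forbids some rare patterns. That rare forbidden patterns can force a large common information is familiar from set disjointness; see Braun and Pokutta \cite{BP}. The new point is a family of patterns that imposes a prescribed bound on one subset, leaves the laws of its proper subsets unchanged, and costs nothing to first order when the bound already holds. The applications use published results on voting games \cite{Hof} and on the entropy region \cite{MatusInf,Yashfe,MC}.

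Section II contains the definitions and the theorems. Section III works out examples and derives the explicit regions, and Section IV concludes. The longer proofs are in the Appendix.

\section{Problem Statement and Main Results}
Throughout, $N\ge2$, logarithms are natural, and all random variables take finitely many values. The minimum in (\ref{eq:def}) is attained \cite{LXC}. A {\em source} is a tuple $\Xbf=(X_1,\cdots,X_N)$. For a vector $v$ we write $v(A)=\sum_{i\in A}v_i$, and $A-i$ means $A\setminus\{i\}$. The letters $c,t$ denote set functions on $\Nmat$ that vanish on sets of size at most one. They are regarded as points of $\mathbb{R}^{2^N-N-1}$.

\begin{definition}
The region $\mathcal{R}_N$ consists of the pairs $(c,t)$ for which some source has $C(\Xbf_A)=c(A)$ and $T(\Xbf_A)=t(A)$ for all $A$. The {\em common information region} $\mathcal{C}_N$ consists of their first components $c$. The closures are denoted by $\Rbar_N$ and $\Cbar_N$.
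\end{definition}

If $W$ splits $\Xbf_B$ and $A\subseteq B$, then $W$ splits $\Xbf_A$, so
\begin{equation}
C(\Xbf_A)\le I(W;\Xbf_A)=\sum_{i\in A}I(W;X_i)-T(\Xbf_A).\label{eq:basic}
\end{equation}
For disjoint $A,A'$, data processing gives \cite{XLC}
\begin{equation}
I(\Xbf_A;\Xbf_{A'})\le C(\Xbf_{A\cup A'}).\label{eq:cut}
\end{equation}
The chain rule, (\ref{eq:cut}) and (\ref{eq:mono}) then give, for nonempty $A$,
\begin{equation}
0\le T(\Xbf_A)\le(|A|-1)\,C(\Xbf_A).\label{eq:TC}
\end{equation}
In particular, by compactness, $\Cbar_N$ is the projection of $\Rbar_N$.

\begin{lemma}\label{lem:cone}
$\Rbar_N$ and $\Cbar_N$ are convex cones, and every interior point of $\Cbar_N$ belongs to $\mathcal{C}_N$.
\end{lemma}

\begin{definition}
A {\em consistent system} is a source $\Xbf$ together with variables $W_B$, for $B\subseteq\Nmat$ with $|B|\ge2$, such that
\begin{itemize}
\item $W_B$ splits $\Xbf_B$;
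\item $I(W_A;\Xbf_A)\le I(W_B;\Xbf_A)$ whenever $A\subseteq B$, $|A|\ge2$.
\end{itemize}
Its {\em profile} is the pair $c(B)=I(W_B;\Xbf_B)$, $t(B)=T(\Xbf_B)$.
\end{definition}

No $W_B$ is required to be optimal. Both conditions are linear in the joint entropies of the $2^N-1$ variables of the system. Our main result is as follows.

\begin{theorem}\label{thm:main}
$\Rbar_N$ is the closure of the set of profiles of consistent systems. More precisely, given a consistent system with profile $(c,t)$, there are sources $\Ybf^{(n)}$ such that, for every $A\subseteq\Nmat$,
\[
\frac1nC(\Ybf^{(n)}_A)\to c(A),\qquad T(\Ybf^{(n)}_A)-n\,t(A)\to0 .
\]
One can take $Y^{(n)}_i=(X_i^n,F_i)$, where $\Xbf^n$ consists of $n$ independent copies of $\Xbf$, and the joint law is within $o(1)$ in total variation of one under which $\Xbf^n,F_1,\cdots,F_N$ are independent.
\end{theorem}

The next theorem measures how much of the region is explained by (\ref{eq:mono}). Let $\mathcal{M}_N$ be the cone of nondecreasing set functions that vanish on sets of size at most one.

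\begin{theorem}\label{thm:mono}
1) $\Cbar_N=\mathcal{M}_N$ if and only if $N\le4$.

2) If $N\ge4$, then for every $f\in\mathcal{M}_N$ there is $c\in\Cbar_N$ with
\[
f\le c\le\frac N4\,f .
\]
The factor cannot be replaced by any number smaller than $\lfloor N^2/4\rfloor/N$. It is therefore optimal for even $N$.
\end{theorem}

In two cases the joint region can be written down explicitly.

\begin{theorem}\label{thm:explicit}
1) $(c,0)\in\Rbar_N$ if and only if
\begin{equation}
\sum_{A\subseteq B}\lambda_A\,c(A)\le c(B)\label{eq:bal}
\end{equation}
for all $B\subseteq\Nmat$ and all $\lambda_A\ge0$ such that $\sum_{A\ni i}\lambda_A\le1$ for each $i\in B$.

2) Let $N=3$, write sets as subscripts, and put $d=2t_{123}-t_{12}-t_{13}-t_{23}$. Then $(c,t)\in\Rbar_3$ if and only if, for all distinct $i,j,k$,
\begin{align}
t_{ij}+t_{ik}&\le t_{123},\label{eq:3a}\\
0\le t_{ij}\le c_{ij}&\le c_{123},\label{eq:3b}\\
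c_{12}+c_{13}+c_{23}\le2c_{123}+d&\le3c_{123}.\label{eq:3c}
\end{align}
\end{theorem}

Condition (\ref{eq:bal}) says that $c$ is a totally balanced game \cite{SS}. For large $N$, no finite list of inequalities describes the whole region.

\begin{theorem}\label{thm:hard}
Let $k\ge2$ and $N=k2^{k+1}$. Then $\Gbar_k$ is the image of a face of $\Cbar_N$ under a linear map. Moreover:

1) $\Cbar_N$ is not polyhedral for any $N\ge128$.

2) No algorithm decides, given $N$ and an integer vector $c$, whether $c\in\Cbar_N$.
\end{theorem}

Lemma \ref{lem:cone} and Theorems \ref{thm:main} and \ref{thm:hard} are proved in the Appendix. Theorems \ref{thm:mono} and \ref{thm:explicit} are deduced from Theorem \ref{thm:main} in the next section.

\section{Examples and discussions}
Suppose first that $X_1,\cdots,X_N$ are conditionally independent observations of a hidden variable $S$. For the symmetric binary model of \cite{LXC}, $S$ attains the common information. In general it does not; take independent $X_i$ and $S=\Xbf$. However, the choice $W_B=S$ for all $B$ is always consistent. By Theorem \ref{thm:main}, $n$ copies of any such model, with local noise appended, are within $o(1)$ of a source whose common information is $nI(S;\Xbf_A)+o(n)$ for every $A$ with $|A|\ge2$.

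A second class of examples will be used repeatedly. An {\em access structure} is a nonempty family $\Amat$ of subsets of $\Nmat$, each of size at least two, that is closed under taking supersets. Its indicator function is $\one_\Amat$.

\begin{lemma}\label{lem:mask}
Let $\Amat$ be an access structure, and suppose that $\Xbf_B$ has independent components for every $B\notin\Amat$. Then $A\mapsto H(\Xbf_A)\one_\Amat(A)$ belongs to $\Cbar_N$.
\end{lemma}
\pf Take $W_B=\Xbf_B$ for $B\in\Amat$, and a constant otherwise. Then $W_B$ splits $\Xbf_B$. Let $A\subseteq B$. If $A\notin\Amat$, then $I(W_A;\Xbf_A)=0$. If $A\in\Amat$, then $B\in\Amat$ and $I(W_A;\Xbf_A)=I(W_B;\Xbf_A)=H(\Xbf_A)$. So the system is consistent, and Theorem \ref{thm:main} applies.\done

For instance, let $X_1,\cdots,X_4$ be the values of a uniformly random affine function at four points of a finite field. Any two are independent and determine the others. Let $\Amat$ consist of the sets that contain $\{1,2\}$ or $\{3,4\}$. After scaling, Lemma \ref{lem:mask} gives sources for which $C(X_1,X_2)$, $C(X_3,X_4)$ and $C(X_1,\cdots,X_4)$ all tend to $1$, while the common information of each of the other four pairs tends to $0$.

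Such sharing is limited by the following fact.

\begin{lemma}\label{lem:w}
For $(c,t)\in\Rbar_N$ and $B\subseteq\Nmat$, there is $w\in\mathbb{R}_+^B$ with
\[
c(A)\le w(A)-t(A)\le c(B)\quad\mbox{for all }A\subseteq B .
\]
\end{lemma}
\pf For a source, let $W$ attain $C(\Xbf_B)$, put $w_i=I(W;X_i)$ and use (\ref{eq:basic}). Since $0\le w_i\le c(B)$, the claim passes to limits.\done

Partition $\Nmat$ into sets $P,Q$ of sizes $a,b\ge1$. Lemma \ref{lem:w} with $B=\Nmat$, followed by (\ref{eq:TC}), gives
\begin{align}
\sum_{i\in P,\,j\in Q}c(\{i,j\})&\le b\,w(P)+a\,w(Q)\nonumber\\
&\le Nc(\Nmat)+b(a-1)c(P)\nonumber\\
&\qquad+a(b-1)c(Q).\label{eq:bip}
\end{align}
In particular, any five random variables satisfy
\begin{multline*}
\sum_{i=1}^2\sum_{j=3}^5C(X_i,X_j)\le5\,C(X_1,\cdots,X_5)\\
+3\,C(X_1,X_2)+4\,C(X_3,X_4,X_5).
\end{multline*}
When the last two terms vanish, monotonicity alone gives only the coefficient $6$.

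The last two lemmas together determine how closely the region can follow a given access structure.

\begin{lemma}\label{lem:access}
Let $\Amat$ be an access structure and $\kappa\ge1$. There is $c\in\Cbar_N$ with $\one_\Amat\le c\le\kappa\one_\Amat$ if and only if some $w\in\mathbb{R}^N_+$ satisfies
\begin{equation}
w(A)\ge1\ \ (A\in\Amat),\qquad w(A)\le\kappa\ \ (A\notin\Amat).\label{eq:weights}
\end{equation}
\end{lemma}
\pf Given $c$, choose $t$ with $(c,t)\in\Rbar_N$, and take $w$ from Lemma \ref{lem:w} with $B=\Nmat$. For $A\in\Amat$ we have $w(A)\ge c(A)\ge1$. For $A\notin\Amat$, (\ref{eq:TC}) gives $t(A)=0$, so $w(A)\le c(\Nmat)\le\kappa$.

Given $w$, we use polynomial evaluation as in \cite{Shamir}. For a positive integer $m$, let $r_i=\lceil mw_i\rceil$ and $s=\lceil m\kappa\rceil+N$. Draw a uniformly random polynomial of degree less than $s$ over a field of size $q\ge r(\Nmat)$. Let $X_i$ list its values at $r_i$ points, with all the points distinct. Then $H(\Xbf_A)=\min\{r(A),s\}\log q$. If $A\notin\Amat$, then $r(A)\le s$, so $\Xbf_A$ has independent components. Apply Lemma \ref{lem:mask}, divide by $m\log q$, and let $m\to\infty$. This shows that $c(A)=\min\{w(A),\kappa\}\one_\Amat(A)$ lies in $\Cbar_N$.\done

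The least $\kappa$ for which (\ref{eq:weights}) is solvable is known in voting theory as the critical threshold value \cite{GHS}. Hof, Kern, Kurz, Pashkovich and Paulusma \cite[Theorem 3]{Hof} proved that (\ref{eq:weights}) is always solvable with $\kappa=N/4$, as conjectured by Freixas and Kurz \cite{FK}. Games with value $\lfloor N^2/4\rfloor/N$ also appear in \cite{FK}.

\smallskip
\noindent{\em Proof of Theorem \ref{thm:mono}:} Every $f\in\mathcal{M}_N$ is a nonnegative combination of the indicators of its positive superlevel sets, and these are access structures. Apply Lemma \ref{lem:access} to each of them with $\kappa=\max\{1,N/4\}$, and add. This gives $c\in\Cbar_N$ with $f\le c\le\kappa f$. For $N\le4$ we obtain $c=f$, while $\Cbar_N\subseteq\mathcal{M}_N$ by (\ref{eq:mono}).

For the lower bound, take $a=\lfloor N/2\rfloor$ in (\ref{eq:bip}), and let $f$ be the indicator of the sets that meet both $P$ and $Q$. If $c\in\Cbar_N$ and $f\le c\le\kappa f$, then $\lfloor N^2/4\rfloor=ab\le N\kappa$. For $N\ge5$ this excludes $\kappa=1$.\done

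The structure $\{A:|A|\ge j\}$ satisfies (\ref{eq:weights}) with $w_i=1/j$ and $\kappa=1$. Hence, for every $N$, each $f\in\mathcal{M}_N$ that depends only on $|A|$ lies in $\Cbar_N$. Thus common information need be neither concave nor convex in the number of variables.

\smallskip
\noindent{\em Proof of Theorem \ref{thm:explicit}:} 1) If $(c,0)\in\Rbar_N$, Lemma \ref{lem:w} gives
\[
\sum_{A\subseteq B}\lambda_Ac(A)\le\sum_{A\subseteq B}\lambda_Aw(A)\le w(B)=c(B).
\]
Conversely, (\ref{eq:bal}) and linear programming duality give, for each $B$, a vector $w^B\in\mathbb{R}_+^B$ with $w^B(B)=c(B)$ and $w^B(A)\ge c(A)$ for $A\subseteq B$. Take independent variables $U_{B,i}$ with entropies $w^B_i$. Put $X_i=(U_{B,i})_{B\ni i}$ and $W_B=(U_{B,i})_{i\in B}$. Since $I(W_B;\Xbf_A)=w^B(A)$ for $A\subseteq B$, this is a consistent system with profile $(c,0)$.

2) Inequality (\ref{eq:3a}) is $I(X_j;X_k|X_i)\ge0$, and (\ref{eq:3b}) follows from (\ref{eq:mono}) and (\ref{eq:TC}). Take $w$ from Lemma \ref{lem:w} with $B=\{1,2,3\}$, and let $r_{ij}=w_i+w_j-t_{ij}$. Since $w(B)=c_{123}+t_{123}$,
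\begin{equation}
c_{ij}\le r_{ij}\le c_{123},\quad r_{12}+r_{13}+r_{23}=2c_{123}+d.\label{eq:r}
\end{equation}
This implies (\ref{eq:3c}).

The inequalities define a rational polyhedral cone. For the converse it therefore suffices to realize its integer points, with information measured in bits. By (\ref{eq:3b}) and (\ref{eq:3c}), there are integers $r_{ij}$ that satisfy (\ref{eq:r}). Let $\omega=t_{12}+t_{13}+t_{23}-t_{123}$, with positive and negative parts $\omega^+$ and $\omega^-$. Build $\Xbf$ from the following independent pieces:
\begin{itemize}
\item $\omega^+$ uniform bits held by all three variables;
\item $t_{ij}-\omega^+$ uniform bits held by $X_i$ and $X_j$;
\item $\omega^-$ uniform triples of even parity, with one bit of each triple held by each variable;
\item $c_{123}-r_{ij}$ uniform bits held by $X_k$ alone.
\end{itemize}
The counts are nonnegative by (\ref{eq:3a}), (\ref{eq:3b}) and (\ref{eq:r}), and the total correlations equal $t$. We have $H(X_k|X_i,X_j)=c_{123}-r_{ij}$, and these three numbers add up to $c_{123}-d$. The identity
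\begin{equation}
d=H(\Xbf)-\sum_kH(X_k|X_i,X_j)\label{eq:dtc}
\end{equation}
now gives $H(\Xbf)=c_{123}$ and $H(X_i,X_j)=r_{ij}$. The pair $(X_i,X_j)$ consists of $r_{ij}$ independent bits, of which $t_{ij}$ are held by both. Let $W_{ij}$ consist of $c_{ij}$ of these bits, including the shared ones, and let $W_{123}=\Xbf$. This system is consistent and has profile $(c,t)$.\done

By (\ref{eq:dtc}), $d$ is the dual total correlation, so the second inequality in (\ref{eq:3c}) is the lower bound of Li and El Gamal \cite{LEG}. Theorem \ref{thm:explicit} shows that the first inequality in (\ref{eq:3c}) completes the list for three variables.

\section{Conclusions}
Up to closure, the common informations of the subsets of a source are constrained only by the laws of Shannon entropy and by the consistency of the auxiliary variables. For at most four variables this leaves only monotonicity. Further inequalities appear at five variables, and for large $N$ the region is at least as complicated as the entropy region.

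Our construction uses alphabets that are doubly exponential in the block length, and it does not preserve the individual entropies $H(X_i)$. The region for prescribed alphabets remains open, as does the least $N$ for which $\Cbar_N$ is not polyhedral. That number lies between $5$ and $128$.

\appendix
\subsection{Proof of Lemma \ref{lem:cone}}
The argument follows those for entropy in \cite{ZY97,MatusTwo}. Let $\Xbf,\Xbf'$ be independent sources and $Y_i=(X_i,X_i')$. If $W$ splits $\Ybf_A$, then $W$ splits $\Xbf_A$, the pair $(W,\Xbf_A)$ splits $\Xbf'_A$, and
\[
I(W;\Ybf_A)=I(W;\Xbf_A)+I(W,\Xbf_A;\Xbf'_A).
\]
Hence $C(\Ybf_A)\ge C(\Xbf_A)+C(\Xbf_A')$. Pairing optimal variables gives equality. Total correlation is also additive, so $\mathcal{R}_N$ is closed under addition.

Next let $E$ be Bernoulli$(p)$ and independent of $\Xbf$. Let $Y_i=X_i$ if $E=1$, and let $Y_i$ be a new symbol otherwise. For $|A|\ge2$, any $W$ that splits $\Ybf_A$ determines $E$, because $E$ is a function of each $Y_i$. With $h$ the binary entropy function, it follows that
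\begin{align*}
C(\Ybf_A)&=p\,C(\Xbf_A)+h(p),\\
T(\Ybf_A)&=p\,T(\Xbf_A)+(|A|-1)h(p).
\end{align*}
Apply this to $m$ copies of a source, with $p=s/m$ and $m\to\infty$. We find that $\Rbar_N$ is closed under multiplication by any $s\ge0$. Thus $\Rbar_N$ and $\Cbar_N$ are convex cones.

Let $c$ be interior to $\Cbar_N$, and let $\one$ equal $1$ on all sets of size at least two. For small $\epsilon>0$, the point $c-\epsilon\one$ is also interior. A convex set in Euclidean space contains the interior of its closure, so $c-\epsilon\one=\sum_js_jc_j$ for finitely many $s_j\ge0$ and $c_j\in\mathcal{C}_N$. By the above, $\sum_j\big(s_jc_j+h(s_j/m)\one\big)\in\mathcal{C}_N$. For large $m$, this falls short of $c$ by a nonnegative multiple of $\one$. A source with $X_1=\cdots=X_N$ supplies the difference.\done

\subsection{Proof of Theorem \ref{thm:main}}
By (\ref{eq:basic}), the optimal variables of any source form a consistent system. So every point of $\mathcal{R}_N$ is a profile. By Lemma \ref{lem:cone}, it remains to construct the sources $\Ybf^{(n)}$.

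Fix a consistent system with profile $(c,t)$. Let $p$ denote its distribution and $\mathcal{X}_i$ the alphabet of $X_i$. For $|A|\ge2$ put
\[
\gamma(A)=H(\Xbf_A)-c(A)=H(\Xbf_A|W_A).
\]
Consistency gives
\begin{equation}
\sum_{i\in A}H(X_i|W_B)\le\gamma(A),\qquad A\subseteq B.\label{eq:cons}
\end{equation}
We will make it exponentially expensive for a splitting variable to leave much more than $n\gamma(A)$ of entropy in $\Xbf^n_A$.

{\em Construction}: Fix $\epsilon\in(0,1)$. Let $s_A$ be the least multiple of $\epsilon$ that is strictly larger than $\gamma(A)$. A {\em test} is a pair $\tau=(A,v)$ with
\[
|A|\ge2,\qquad v\in\{0,\epsilon,2\epsilon,\cdots\}^A,\qquad v(A)=s_A .
\]
The number of tests is finite and does not depend on $n$. For each test $\tau=(A,v)$ and each $i\in A$, terminal $i$ holds a table
\[
F_{\tau,i}:\prod_{j\in A-i}\mathcal{X}_j^n\to\{0,1,-1\}.
\]
Let $F_i$ be the collection of all its tables. Let $\nu_i$ be the law under which all their entries are independent, and each entry of $F_{\tau,i}$ equals $1$ and $-1$ with probability $\delta_{\tau,i}/2$ each, where
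\[
\delta_{\tau,i}=e^{-n\,v(A-i)} .
\]
For sequences $u_i\in\mathcal{X}_i^n$ and tables $f_i$, put
\[
\sigma_\tau(u,f)=\prod_{i\in A}f_{\tau,i}(u_{A-i}).
\]
Define $Y_i=(U_i,F_i)$ by the joint distribution
\begin{equation}
P(u,f)=p^n(u)\prod_{i\in\Nmat}\nu_i(f_i)\prod_\tau\big(1+\sigma_\tau(u,f)\big).\label{eq:P}
\end{equation}
For fixed $u$, the factors $1+\sigma_\tau$ are nonnegative, and under $\prod_i\nu_i$ they are independent with mean one. So $P$ is a distribution, and $\Ubf$ has the law of $\Xbf^n$. Note that $\sigma_\tau=-1$ never occurs under $P$.

Write $\tau\subseteq B$ when the set of $\tau$ is contained in $B$. Any other test contains an entry of mean zero that is held outside $B$. Summing over those entries shows that $\Ybf_B$ has distribution
\begin{equation}
p^n(u_B)\prod_{i\in B}\nu_i(f_i)\prod_{\tau\subseteq B}(1+\sigma_\tau).\label{eq:marg}
\end{equation}
In particular, $F_i$ has law $\nu_i$ and is independent of $U_i$.

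Both under $P$ and under $p^n\times\prod_i\nu_i$, the event $\sigma_\tau\ne0$ has probability
\[
\pi_\tau=\prod_{i\in A}\delta_{\tau,i}=e^{-n(|A|-1)s_A}\le e^{-n\epsilon}.
\]
The two laws agree outside these events, so their total variation distance tends to zero. Also, (\ref{eq:marg}) gives
\begin{equation}
T(\Ybf_B)=n\,t(B)+\sum_{\tau\subseteq B}\pi_\tau\log2=n\,t(B)+o(1).\label{eq:Tlim}
\end{equation}

We first prove the lower bound on the common information.

\begin{lemma}[Converse]\label{lem:conv}
For $|A|\ge2$,
\[
\liminf_{n\to\infty}\frac1nC(\Ybf_A)\ge c(A)-\epsilon\big(H(\Xbf)+2N+2\big).
\]
\end{lemma}
\pf Let $W$ attain $C(\Ybf_A)$. We need only consider those $n$ for which $I(W;\Ybf_A)\le nc(A)$. Let $q_i(\cdot|w)$ be the law of $U_i$ given $W=w$, and put
\[
\iota_i=-\log q_i(U_i|W)\ge0 .
\]

Fix a test $\tau=(A,v)$, and let $J=\{i\in A:v(A-i)>0\}$. This set is nonempty, since $s_A>0$ and $|A|\ge2$. For $i\in A\setminus J$ we have $\delta_{\tau,i}=1$, so $F_{\tau,i}$ has no zero entries. Call $(w,u_A)$ {\em blocked at $i$} if $(W,U_i)=(w,u_i)$ has positive probability and, conditionally on this event, at least one of the values $1,-1$ has probability zero for the entry $F_{\tau,i}(u_{A-i})$.

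Almost surely, $(W,\Ubf_A)$ is blocked at some $i\in J$. To see this, condition on a value $(w,u_A)$ of positive probability. Since $W$ splits $\Ybf_A$, the $F_i$, $i\in A$, are then independent, and each has its conditional law given $(w,u_i)$. If no $i\in J$ were blocked, the factors of $\sigma_\tau$ indexed by $J$ could take either sign, and the other factors would be nonzero. Then $\sigma_\tau=-1$ would have positive probability, contrary to (\ref{eq:P}).

Let $m_i(w,u_i)$ be the number of $u_{A-i}$ for which $(w,u_A)$ is blocked at $i$. The law of $F_i$ given $(w,u_i)$ is supported on a set of $\nu_i$-measure at most $(1-\delta_{\tau,i}/2)^{m_i(w,u_i)}$. Its divergence from $\nu_i$ is therefore at least $\delta_{\tau,i}m_i(w,u_i)/2$. Since $F_i\sim\nu_i$ is independent of $U_i$, averaging gives
\begin{align*}
\tfrac12\delta_{\tau,i}\,\mathbb{E}\,m_i(W,U_i)&\le I(F_i;W,U_i)\\
&=I(F_i;W|U_i)\le nc(A).
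\end{align*}
In the next expectation, the factor $e^{\iota(A-i)}$ cancels the probabilities $q_j(u_j|w)$ for $j\ne i$. Hence
\begin{multline}
\mathbb{E}\big[\delta_{\tau,i}\,e^{\iota(A-i)}\,\one\{(W,\Ubf_A)\mbox{ is blocked at }i\}\big]\\
\le\delta_{\tau,i}\,\mathbb{E}\,m_i(W,U_i)\le2nc(A).\label{eq:key}
\end{multline}

Let $\Omega_v$ be the event that $\iota_j\ge(1+\epsilon)nv_j$ for all $j\in A$. On $\Omega_v$, every $i\in J$ satisfies
\[
\delta_{\tau,i}\,e^{\iota(A-i)}\ge e^{n\epsilon\,v(A-i)}\ge e^{n\epsilon^2}.
\]
Summing (\ref{eq:key}) over $i\in J$, we get
\begin{equation}
\Pr(\Omega_v)\le2Nn\,c(A)\,e^{-n\epsilon^2}.\label{eq:Omega}
\end{equation}

Let $a=(1+\epsilon)(s_A+N\epsilon)$, and suppose that $\iota(A)\ge na$. Round each $\iota_j/((1+\epsilon)n)$ down to a multiple of $\epsilon$. The rounded numbers add up to at least $s_A$. Lowering them in steps of $\epsilon$, we reach a test $(A,v)$ for which $\Omega_v$ holds. Thus (\ref{eq:Omega}) and the union bound give $\Pr(\iota(A)\ge na)\to0$.

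Given $W=w$, the values $u_A$ with $\iota(A)<na$ have conditional probability greater than $e^{-na}$, so there are at most $e^{na}$ of them. Therefore
\[
H(\Ubf_A|W)\le\log2+na+o(1)\cdot n\sum_{i\in A}\log|\mathcal{X}_i| ,
\]
and
\[
C(\Ybf_A)\ge I(W;\Ubf_A)\ge n\big(H(\Xbf_A)-a\big)-o(n).
\]
Finally, $a\le(1+\epsilon)(\gamma(A)+(N+1)\epsilon)$, which is at most $\gamma(A)+\epsilon(H(\Xbf)+2N+2)$.\done

We now show that the given variables $W_B$ pass all the tests at negligible cost.

\begin{lemma}[Achievability]\label{lem:ach}
For $|B|\ge2$,
\[
C(\Ybf_B)\le n\,c(B)+o(n).
\]
\end{lemma}
\pf Generate $M$ from $\Ubf_B$ by $n$ uses of the channel from $\Xbf_B$ to $W_B$. Then $I(M;\Ybf_B)=I(M;\Ubf_B)=nc(B)$. By (\ref{eq:marg}), $(M,\Ybf_B)$ has distribution
\begin{equation}
p^n(m)\prod_{i\in B}\big[p^n(u_i|m)\,\nu_i(f_i)\big]\prod_{\tau\subseteq B}(1+\sigma_\tau).\label{eq:PM}
\end{equation}
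Let $Q$ be the distribution obtained by deleting the last product.

Put $b_i=H(X_i|W_B)$. For a test $\tau=(A,v)\subseteq B$, (\ref{eq:cons}) gives $b(A)<v(A)$. Since
\[
\sum_{i\in A}\big[v(A-i)-b(A-i)\big]=(|A|-1)\big[v(A)-b(A)\big],
\]
we can assign $\tau$ to a terminal $i\in A$ with $v(A-i)-b(A-i)>0$. Choose $\eta>0$ so that $N\eta$ is smaller than all these finitely many differences. Let
\[
S_i(m)=\{u_i:p^n(u_i|m)\ge e^{-n(b_i+\eta)}\},
\]
which has at most $e^{n(b_i+\eta)}$ elements. Set $E_i=1$ if both of the following hold, and $E_i=0$ otherwise:
\begin{enumerate}
\item $U_i\in S_i(M)$;
\item for each test $\tau=(A,v)$ assigned to $i$, the table $F_{\tau,i}$ vanishes on $\prod_{j\in A-i}S_j(M)$.
\end{enumerate}
Thus $E_i$ is a function of $(M,Y_i)$. Let $\mathcal{E}$ be the event that $E_i=1$ for all $i\in B$.

Under $Q$, condition 1) fails with probability $o(1)$ by the law of large numbers. Condition 2) fails for a given test with probability at most
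\[
e^{n(b(A-i)+N\eta-v(A-i))}\to0 .
\]
On $\mathcal{E}$ we have $\sigma_\tau=0$ for all $\tau\subseteq B$, so (\ref{eq:PM}) agrees with $Q$ there. Hence $\Pr(\mathcal{E})=Q(\mathcal{E})\to1$.

Let $D$ be a fixed symbol on $\mathcal{E}$. Outside $\mathcal{E}$, let $D$ list $\Ubf_B$ and all the entries $F_{\tau,i}(\Ubf_{A-i})$ with $\tau=(A,v)\subseteq B$ and $i\in A$. Then $D$ takes $e^{O(n)}$ values. Put
\[
W=\big(M,(E_i)_{i\in B},D\big).
\]
Fixing the value of $W$ amounts to fixing $m$ and restricting $\Ybf_B$ to a Cartesian product of sets, one for each terminal. On that product every $\sigma_\tau$ with $\tau\subseteq B$ is constant. By (\ref{eq:PM}), $W$ splits $\Ybf_B$ exactly. Moreover,
\[
I(W;\Ybf_B)\le I(M;\Ybf_B)+N\log2+\Pr(\mathcal{E}^c)\,O(n),
\]
which is $nc(B)+o(n)$.\done

Lemmas \ref{lem:conv} and \ref{lem:ach}, the limit (\ref{eq:Tlim}) and the total variation estimate hold for each fixed $\epsilon$ and for all subsets. Letting $\epsilon$ tend to zero sufficiently slowly with $n$ proves Theorem \ref{thm:main}.\done

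\subsection{Proof of Theorem \ref{thm:hard}}
Write $[k]=\{1,\cdots,k\}$. Below, $S$ ranges over the nonempty subsets of $[k]$. Let
\[
K_S=\{(S,i,a):i\in S,\ a\in\{0,1\}\},\qquad\Lambda=\bigcup_SK_S .
\]
For $e=(S,i,a)$, write $i(e)=i$. Identify $\Nmat$ with $\Lambda\times\{0,1\}$, which has $k2^{k+1}$ elements. For $j\in\{0,1\}$ and $i\in S$, define
\begin{align*}
L_S^j&=K_S\times\{j\},\\
G_S^j&=\{e\in\Lambda:i(e)\in S\}\times\{j\},\quad G_S=G_S^0\cup G_S^1,\\
P_{S,i}^j&=\{((S,i,0),j),\ ((S,i,1),1-j)\}.
\end{align*}
We abbreviate the subscript $\{i\}$ to $i$. The sets $L^j_S$ partition $\Nmat$, and for fixed $S$ the pairs $P^j_{S,i}$ partition $L^0_S\cup L^1_S$. Define two set functions on $[k]$, linear in $c$ and zero at the empty set, by
\begin{align*}
u_c(S)&=c(G_S)+\sum_{i\in S}\sum_{j=0}^1\big[c(G_i)-c(G_i^j)\big],\\
\ell_c(S)&=\frac12\sum_{j=0}^1\Big[\sum_{i\in S}c(P^j_{S,i})-(2|S|-1)\,c(L^j_S)\Big].
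\end{align*}

We use the following theorem of Mat\'u\v{s} and Csirmaz \cite[Theorem 1]{MC}. For any $Z_1,\cdots,Z_k$, the function
\begin{equation}
S\mapsto H(\Zbf_S)-\sum_{i\in S}H(Z_i|\Zbf_{[k]-i})\label{eq:tight}
\end{equation}
belongs to $\Gbar_k$.

\begin{lemma}[Converse]\label{lem:sand}
For every $c\in\Cbar_N$ there is $g\in\Gbar_k$ with $\ell_c\le g\le u_c$.
\end{lemma}
\pf By compactness, we may assume that $c$ comes from a source $\Xbf$. Let $Z_i$ attain $C(\Xbf_{G_i})$, and generate the $Z_i$ from the respective $\Xbf_{G_i}$ by independent channels. Put
\[
g(S)=I(\Zbf_S;\Xbf)=H(\Zbf_S)-\sum_{i\in S}H(Z_i|\Xbf).
\]
We have $H(Z_i|\Xbf)=H(Z_i|\Xbf,\Zbf_{[k]-i})\le H(Z_i|\Zbf_{[k]-i})$. So $g$ is the sum of (\ref{eq:tight}) and the entropy function of some independent variables. Hence $g\in\Gbar_k$.

Fix $S$ and write $V^j=\Xbf_{G^j_S}$. Then
\begin{align*}
g(S)&=I(\Zbf_S;V^0,V^1)\\
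&\le I(V^0;V^1)+I(\Zbf_S;V^0|V^1)+I(\Zbf_S;V^1|V^0).
\end{align*}
The first term is at most $c(G_S)$ by (\ref{eq:cut}). For the others,
\begin{align*}
I(\Zbf_S;V^{1-j}|V^j)&\le\sum_{i\in S}\big[H(Z_i|\Xbf_{G_i^j})-H(Z_i|\Xbf_{G_i})\big]\\
&=\sum_{i\in S}\big[c(G_i)-I(Z_i;\Xbf_{G^j_i})\big],
\end{align*}
and $I(Z_i;\Xbf_{G^j_i})\ge c(G_i^j)$ by (\ref{eq:basic}). Thus $g\le u_c$.

For the lower bound, subadditivity of conditional entropy and (\ref{eq:TC}) give
\[
g(S)\ge I(\Zbf_S;\Xbf_{L^j_S})\ge\sum_{x\in L_S^j}I(\Zbf_S;X_x)-(2|S|-1)c(L^j_S).
\]
Add these inequalities for $j=0,1$, and group the terms into the pairs $P^j_{S,i}\subseteq G_i$. By (\ref{eq:basic}) applied to $Z_i$, each pair contributes at least $c(P^j_{S,i})$. Thus $g\ge\ell_c$.\done

Now let $g$ be a polymatroid on $[k]$, that is, a nondecreasing submodular function with $g(\emptyset)=0$. For $e=(S,i,a)$ and $D\subseteq\Lambda$, put
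\begin{align}
\rho_e&=\tfrac12\big[g(S\cap[i])-g(S\cap[i-1])\big],\nonumber\\
r(D)&=\min_{J\subseteq[k]}\big[g(J)+\rho(D\setminus D_J)\big],\label{eq:conv}
\end{align}
where $D_J=\{e\in D:i(e)\in J\}$. Then $\rho(K_S)=g(S)$. By submodularity, the increment of $g$ at $i\in S\cap J$ can only grow when $S$ is replaced by $S\cap J$. Hence
\begin{equation}
\rho(D_J)\le g(S\cap J)\le g(J),\qquad D\subseteq K_S.\label{eq:greedy}
\end{equation}
It follows that $r(D)=\rho(D)$ for $D\subseteq K_S$. Also,
\[
r(\{e:i(e)\in S\})=g(S).
\]
Indeed, $J=S$ gives the upper bound. The lower bound holds because $r$ is nondecreasing and this set contains $K_S$.

Let $\Amat$ be the access structure of all sets that are contained in no $L^j_S$. Let $\pi(A)$ be the projection of $A\subseteq\Nmat$ to $\Lambda$, and define
\[
\Phi_g(A)=r(\pi(A))\,\one_\Amat(A).
\]
Since $k\ge2$, the sets $G_S$, $G_i^j$ and $P^j_{S,i}$ belong to $\Amat$. The values of $\Phi_g$ on them are $g(S)$, $g(\{i\})$ and $2\rho_{(S,i,0)}$, while $\Phi_g(L^j_S)=0$. Therefore
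\begin{equation}
\ell_{\Phi_g}=u_{\Phi_g}=g.\label{eq:inv}
\end{equation}

\begin{lemma}[Achievability]\label{lem:bin}
If $g\in\Gbar_k$, then $\Phi_g\in\Cbar_N$.
\end{lemma}
\pf We use random binning as in \cite{MatusTwo,YAG}, and give the details because exact independence is needed. Since $\Phi_g$ is continuous in $g$, we may assume that $g(J)=H(\Zbf_J)$ for some $Z_1,\cdots,Z_k$.

Let $\tilde\Zbf$ be $n$ independent copies of $\Zbf$, conditioned on the event that $|{-\log p(\Zbf^n_J)}-ng(J)|\le n^{2/3}$ for all $J$. This event has probability $1-o(1)$. So $\tilde\Zbf_J$ takes at most $e^{ng(J)+o(n)}$ values, each with probability at most $e^{-ng(J)+o(n)}$.

Fix $\theta\in(0,1)$, and define $r_\theta$ by (\ref{eq:conv}) with $\theta\rho$ in place of $\rho$. For $e\in\Lambda$, let $U_e=\psi_e(\tilde Z_{i(e)})$, where the $\psi_e$ are independent uniformly random maps into sets of sizes $M_e=\lfloor\exp(n\theta\rho_e)\rfloor$. For every choice of the maps, $H(\Ubf_D)\le nr_\theta(D)+o(n)$.

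Let $\beta_D=\sum_u\Pr(\Ubf_D=u)^2$, computed with the maps fixed. Let ${\bf J}$ be the set of $i\in[k]$ at which two independent copies of $\tilde\Zbf$ agree. Averaging over the maps gives
\[
\mathbb{E}\beta_D=\sum_J\Pr({\bf J}=J)\prod_{e\in D\setminus D_J}M_e^{-1}\le e^{-nr_\theta(D)+o(n)} .
\]
For $D=K_S$, the $\chi^2$ divergence of $\Ubf_D$ from the uniform law is $\beta_D\prod_{e\in D}M_e-1$. Its mean is
\[
\sum_J\Pr({\bf J}=J)\Big[\prod_{e\in D_J}M_e-1\Big].
\]
The terms with $\rho(D_J)=0$ vanish. By (\ref{eq:greedy}), each other term is at most $e^{-n(1-\theta)\rho(D_J)+o(n)}$, which tends to zero.

By Markov's inequality, we can fix maps for which each of these finitely many nonnegative quantities is at most a constant times its mean. Since $H(\Ubf_D)\ge-\log\beta_D$, we then have
\[
H(\Ubf_D)=n\,r_\theta(D)+o(n)\quad\mbox{for all }D,
\]
and each block $\Ubf_{K_S}$ is within $o(1)$ of uniform in total variation. The blocks are disjoint. We may therefore replace each by an exactly uniform block that is coupled to agree with it with probability $1-o(1)$. By Fano's inequality, all entropies change by $o(n)$.

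Put $X_{(e,j)}=U_e$. Every $\Xbf_{L^j_S}$ now has independent components, so Lemma \ref{lem:mask} applies. Divide by $n$, let $n\to\infty$, and then let $\theta\to1$.\done

We can now finish the proof of Theorem \ref{thm:hard}. By Lemma \ref{lem:sand}, $\ell_c\le u_c$ on $\Cbar_N$, so $\{c\in\Cbar_N:\ell_c=u_c\}$ is a face. The linear map $c\mapsto u_c$ sends this face into $\Gbar_k$ by Lemma \ref{lem:sand}, and onto $\Gbar_k$ by Lemma \ref{lem:bin} and (\ref{eq:inv}).

Faces and linear images of polyhedral cones are polyhedral, and $\Gbar_4$ is not polyhedral \cite{MatusInf}. Hence $\Cbar_{128}$ is not polyhedral. For $N>128$, restriction to the first $128$ variables maps $\Cbar_N$ onto $\Cbar_{128}$, as one sees by adjoining constant variables. This proves 1).

For a polymatroid $g$, the two lemmas and (\ref{eq:inv}) show that $g\in\Gbar_k$ if and only if $\Phi_g\in\Cbar_N$. The polymatroid conditions are decidable, and they are necessary for membership in $\Gbar_k$. If $g$ is integer valued, then $2\Phi_g$ is an integer vector computable from $g$. An algorithm for membership in $\Cbar_N$ would thus decide membership of integer vectors in $\Gbar_k$, which is impossible by \cite[Theorem 1]{Yashfe}. This proves 2).\done

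\begin{thebibliography}{99}
\bibitem{ZY97} Z. Zhang and R. W. Yeung, ``A non-Shannon-type conditional inequality of information quantities,'' {\em IEEE Trans. Inf. Theory}, vol. 43, no. 6, 1997.
\bibitem{ZY98} Z. Zhang and R. W. Yeung, ``On characterization of entropy function via information inequalities,'' {\em IEEE Trans. Inf. Theory}, vol. 44, no. 4, 1998.
\bibitem{MatusInf} F. Mat\'u\v{s}, ``Infinitely many information inequalities,'' in {\em Proc. IEEE ISIT}, 2007.
\bibitem{Yashfe} G. Yashfe, ``On the recognition problem for limits of entropy functions,'' arXiv:2509.06302, 2025.
\bibitem{Watanabe} S. Watanabe, ``Information theoretical analysis of multivariate correlation,'' {\em IBM J. Res. Develop.}, vol. 4, no. 1, 1960.
\bibitem{Wyner} A. D. Wyner, ``The common information of two dependent random variables,'' {\em IEEE Trans. Inf. Theory}, vol. 21, no. 2, 1975.
\bibitem{LXC} W. Liu, G. Xu, and B. Chen, ``The common information of $N$ dependent random variables,'' in {\em Proc. Allerton Conf.}, 2010, arXiv:1010.3613.
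\bibitem{TSP} R. Tandon, L. Sankar, and H. V. Poor, ``Multi-user privacy: The Gray--Wyner system and generalized common information,'' arXiv:1106.2050, 2011.
\bibitem{XLC} G. Xu, W. Liu, and B. Chen, ``Wyner's common information: Generalizations and a new lossy source coding interpretation,'' arXiv:1301.2237, 2013.
\bibitem{KS} P. A. Karakasis and W. Saad, ``From common information to canonical correlation analysis and beyond: Bridging information theory, signal processing, and machine learning,'' arXiv:2610.28978, 2026.
\bibitem{LEG} C. T. Li and A. El Gamal, ``Distributed simulation of continuous random variables,'' {\em IEEE Trans. Inf. Theory}, vol. 63, no. 10, 2017.
\bibitem{YuTan} L. Yu and V. Y. F. Tan, ``Common information, noise stability, and their extensions,'' arXiv:2211.01788, 2022.
\bibitem{BV} R. Bruno and U. Vaccaro, ``Wyner's common information and the common entropy are NP-hard to compute,'' arXiv:2610.15402, 2026.
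\bibitem{BP} G. Braun and S. Pokutta, ``Common information and unique disjointness,'' in {\em Proc. IEEE FOCS}, 2013.
\bibitem{Hof} F. Hof, W. Kern, S. Kurz, K. Pashkovich, and D. Paulusma, ``Simple games versus weighted voting games: Bounding the critical threshold value,'' {\em Social Choice and Welfare}, vol. 54, 2020. Theorem numbering follows arXiv:1810.08841.
\bibitem{MC} F. Mat\'u\v{s} and L. Csirmaz, ``Entropy region and convolution,'' {\em IEEE Trans. Inf. Theory}, vol. 62, no. 11, 2016. Theorem numbering follows arXiv:1310.5957.
\bibitem{SS} L. S. Shapley and M. Shubik, ``On market games,'' {\em J. Econ. Theory}, vol. 1, no. 1, 1969.
\bibitem{Shamir} A. Shamir, ``How to share a secret,'' {\em Commun. ACM}, vol. 22, no. 11, 1979.
\bibitem{GHS} T. Gvozdeva, L. A. Hemaspaandra, and A. Slinko, ``Three hierarchies of simple games parameterized by `resource' parameters,'' {\em Int. J. Game Theory}, vol. 42, no. 1, 2013.
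\bibitem{FK} J. Freixas and S. Kurz, ``On $\alpha$-roughly weighted games,'' {\em Int. J. Game Theory}, vol. 43, no. 3, 2014.
\bibitem{MatusTwo} F. Mat\'u\v{s}, ``Two constructions on limits of entropy functions,'' {\em IEEE Trans. Inf. Theory}, vol. 53, no. 1, 2007.
\bibitem{YAG} M. H. Yassaee, M. R. Aref, and A. Gohari, ``Achievability proof via output statistics of random binning,'' {\em IEEE Trans. Inf. Theory}, vol. 60, no. 11, 2014.
\end{thebibliography}
\end{document}
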